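# The Optimal Independent Noise for Vector Queries in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits what a released statistic can reveal about any one record. For a single real-valued query, Geng and Viswanath showed that the optimal noise is a staircase rather than Laplace, and that the best staircase depends on the cost function. The Laplace mechanism, however, is commonly used to add independent noise to each of the $d$ components of a query with bounded $\ell_1$ sensitivity. We ask which noise is optimal in that role, and show that the answer reverses as soon as $d\ge2$.

If $\epsilon\le d(1-e^{-\epsilon})$, Laplace noise is *exactly* optimal among all $\epsilon$-differentially private i.i.d. noises, for all symmetric nondecreasing cost functions at once. The threshold is sharp: above it, no distribution is optimal for all costs. For every $\epsilon$ and every cost, a Laplace density with a *single step* is optimal up to a factor $e^{\epsilon/(d(d-1))}$. For noise amplitude and noise power, Laplace noise remains exactly optimal when $\epsilon\le\kappa(d-1)$ and is suboptimal when $\epsilon>\kappa d$, where $\kappa=e$ and $\kappa=2(\sqrt2-1)e^{\sqrt2}$, respectively. We also extend the first result to integer-valued queries.

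## I. Introduction

Differential privacy [1] requires that the distribution of a released answer change little when one record of the database changes. The requirement is usually met by adding noise, and a basic problem is to find the least costly noise that suffices.

Geng and Viswanath [2] solved this problem for one real-valued query. They proposed their staircase mechanism as a better replacement for the Laplace mechanism in all its uses. For several queries, they suggested adding an independent staircase to each component, with the privacy budget divided among the components.

Independent noise is the natural choice when components are released at different times or by curators who do not coordinate. It is also the building block of many larger mechanisms. In this work we optimize over all such noise. To our knowledge this problem has not been studied before.

### A. Background on Differential Privacy

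A randomized mechanism $\mathcal K$ is *$\epsilon$-differentially private* if
$$\Pr[\mathcal K(D_1)\in S]\le e^\epsilon\Pr[\mathcal K(D_2)\in S]$$
for all neighboring datasets $D_1,D_2$ and all measurable $S$. The *sensitivity* $\Delta$ of a query $q$ with values in $\mathbb R^d$ is the supremum of $\|q(D_1)-q(D_2)\|_1$ over neighboring datasets.

The *Laplace mechanism* adds to each component independent noise with density $\frac{\epsilon}{2\Delta}e^{-\epsilon|x|/\Delta}$. "The Laplace distribution" always means this distribution. The *staircase density* with budget $\eta$ and parameter $\gamma\in[0,1]$ is proportional to $\exp(-\eta\lceil |x|/\Delta-\gamma\rceil)$.

### B. Problem Formulation

*1) Differential Privacy Constraint.* The mechanism releases $q(D)+(X_1,\dots,X_d)$, where the $X_i\sim\mathcal P_i$ are independent. As in [2], only the sensitivity of the query is known. Thus $\mathbf P=\mathcal P_1\otimes\dots\otimes\mathcal P_d$ must satisfy
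$$\mathbf P(S)\le e^\epsilon\,\mathbf P(S+s)\quad\text{for all Borel }S\subseteq\mathbb R^d\text{ and all }\|s\|_1\le\Delta.\tag{1}$$
Let $\mathcal{SP}_d$ be the set of distributions $\mathcal P$ on $\mathbb R$ for which $\mathcal P^{\otimes d}$ satisfies (1). We assume no symmetry or continuity of $\mathcal P$.

*2) Utility Model.* A *cost function* is an even function $\mathcal L:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$. The cost per component is $V(\mathcal P)=\int\mathcal L\,\mathrm d\mathcal P$. We write $V_{Lap}$ for the cost of the Laplace distribution.

*3) Optimization Problem.* We study
$$V_d^*=\inf_{\mathcal P\in\mathcal{SP}_d}V(\mathcal P).$$
The case $d=1$ is the problem of [2]. **Throughout, $d\ge2$.**

### C. An Overview of Our Results

*1) Optimal Noise Probability Distribution.* Let $\epsilon_d$ be the positive root of
$$x=d(1-e^{-x}).$$
Since $x/(1-e^{-x})$ increases from $1$ to $\infty$, the root is unique and increases with $d$. Moreover, $\epsilon\le\epsilon_d$ is equivalent to $\epsilon\le d(1-e^{-\epsilon})$.

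Our main result, Theorem 3, says that one distribution is optimal for all cost functions if and only if $\epsilon\le\epsilon_d$, and that this distribution is Laplace. For arbitrary $\epsilon$, Theorem 5 places $V_d^*$ between the costs of the best one-step Laplace densities for dimensions $d-1$ and $d$.

*2) Applications: Noise Amplitude and Noise Power.* For a particular cost, Laplace noise can stay optimal well beyond $\epsilon_d$. We prove exact optimality for all $\epsilon$ up to the following values, rounded down.

| Cost | Bound on $\epsilon$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| every $\mathcal L$ | $\epsilon_d$ | 1.59 | 2.82 | 4.96 | 9.99 |
| $\lvert x\rvert$ | $e(d-1)$ | 2.71 | 5.43 | 10.87 | 24.46 |
| $x^2$ | $2(\sqrt2-1)e^{\sqrt2}(d-1)$ | 3.40 | 6.81 | 13.63 | 30.66 |

Independent staircases lose a factor $\Theta(d)$ in amplitude and $\Theta(d^2)$ in power, at every privacy level.

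*3) Extension to the Discrete Setting.* For integer-valued queries of any sensitivity and $\epsilon\le\epsilon_d$, geometric noise is the optimal i.i.d. noise for every cost function.

### D. Connection to the Literature

*1) Relation to the Staircase Mechanism.* The scalar staircase appears in [2] and in work of Soria-Comas and Domingo-Ferrer [3]. Correlated staircases for vector queries are studied in [4] in two dimensions, and in [5], [6] for general norms.

The closest discussion to ours is in [4]. It observes that two independent staircases must each use budget $\epsilon/2$, and compares them with the correlated optimum. It does not optimize over independent noise. Correlated noise can beat the Laplace mechanism [4], so independence is essential to our theorems.

*2) Relation to Earlier Optimality Results for Laplace Noise.* Koufogiannis, Han and Pappas [7] prove that Laplace noise minimizes mean squared error under *Lipschitz privacy*. Fernandes, McIver and Morgan [8] prove a Bayesian optimality theorem under a metric constraint of the same kind. These constraints require a shift of size $t$ to cost at most $\epsilon t/\Delta$, which excludes densities with jumps by assumption. We assume only (1), and $\mathcal{SP}_d$ contains densities with jumps for all $d$ and $\epsilon$.

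*3) Relation to Universally Optimal Mechanisms.* Ghosh, Roughgarden and Sundararajan [9] show that geometric noise is universally optimal for one count. Brenner and Nissim [10] show that no universally optimal mechanism exists for sums or histograms. Their universality ranges over priors and allows remapping. Ours ranges over the cost functions of [2], within the class of i.i.d. noises.

*4) Relation to Other Works.* The proof of Theorem 3 uses the joint mixability theorem of Wang and Wang [11], stated in Appendix B. The proof of Theorem 5 uses an affine majorant lemma in the spirit of Stechkin's lemma on concave majorants (see [12]) and of the Shapley–Folkman lemma.

### E. Organization

Section II reformulates the privacy constraint. Section III presents the main theorems, and Section IV applies them to moment costs. Section V treats integer-valued queries, and Section VI concludes. The longer proofs are in the appendices.

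## II. The Privacy Modulus and Query-Output Independent Perturbation

A general scalar mechanism is a family $\{\mathcal P_u\}_{u\in\mathbb R}$, measurable in $u$. On input $u$ it adds noise with distribution $\mathcal P_u$.

**Definition 1.** The *privacy modulus* $\omega(t)$ is the least $c\in[0,\infty]$ such that $\mathcal P_u(S-u)\le e^c\,\mathcal P_v(S-v)$ for all Borel $S$ and all $|u-v|\le t$. When $\mathcal P_u\equiv\mathcal P$ we write $\omega_{\mathcal P}$.

The modulus is nondecreasing and $\omega(0)=0$. Passing through an intermediate input shows that it is subadditive.

**Lemma 1.** *Apply scalar mechanisms with moduli $\omega_1,\dots,\omega_d$ independently to the components. The result is $\epsilon$-differentially private for all pairs of inputs at $\ell_1$ distance at most $\Delta$ if and only if*
$$\sum_{i=1}^d\omega_i(t_i)\le\epsilon\quad\text{whenever }t_i\ge0\text{ and }\sum_{i=1}^d t_i\le\Delta.\tag{2}$$

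*Proof.* For sufficiency, change one input component at a time and use Fubini's theorem. For necessity, test on product sets. The probability ratio then factors, and the supremum can be taken in each factor separately. ∎

Call a function $\omega$ *admissible* if it is nondecreasing and subadditive, $\omega(0)=0$, and (2) holds with every $\omega_i=\omega$. Such a function satisfies $\omega(t)\le\epsilon\lceil t/\Delta\rceil$. By Lemma 1, $\mathcal P\in\mathcal{SP}_d$ if and only if $\omega_{\mathcal P}$ is admissible.

Condition (2) explains why the dimension matters. A slope in the log-density is charged once, because the components share the sensitivity. A jump is charged $d$ times, because an arbitrarily small shift in each component can cross it. If one record can affect only $k\ge2$ components, the same lemma gives our i.i.d. results with $k$ in place of $d$.

**Lemma 2.** *Suppose $\{\mathcal P_u\}$ has finite modulus $\omega$ and worst-case cost $V=\sup_uV(\mathcal P_u)<\sup\mathcal L$. Then some distribution $\mathcal P$ has $\omega_{\mathcal P}\le\omega$ and $V(\mathcal P)\le V$.*

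*Proof.* This is the classical Hunt–Stein averaging argument, of which [2] uses a periodic version. See Appendix A. ∎

A mechanism of cost $\sup\mathcal L$ is no better than any other. Hence $V_d^*$ does not change if each component's noise may depend on that component's value.

## III. Optimal Noise Probability Distribution

### A. Optimality for All Cost Functions

**Theorem 3.**

1. *If $\epsilon\le\epsilon_d$ and $X\sim\mathcal P\in\mathcal{SP}_d$, then*
$$\Pr[|X|>r]\ge e^{-\epsilon r/\Delta}\quad\text{for all }r\ge0.\tag{3}$$
*Equality holds for all $r$ if and only if $\mathcal P$ is the Laplace distribution. In particular, $V_d^*=V_{Lap}$ for every cost function.*
2. *If $\epsilon>\epsilon_d$, then (3) fails for some $\mathcal P\in\mathcal{SP}_d$, and no member of $\mathcal{SP}_d$ is optimal for all cost functions.*

*Proof.* An admissible modulus need not lie below the Laplace modulus $\epsilon t/\Delta$ pointwise. The main step shows that it does so on average against an exponential distribution. This bounds the hazard rate of both tails of $\mathcal P$. The counterexample is a product of a Laplace density and a staircase density. See Appendices B and C for the complete proof. ∎

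By independence, (3) also gives optimality for every joint cost that is nondecreasing in $|x_1|,\dots,|x_d|$, such as the maximum error. For convex costs, the components need not be identically distributed.

**Theorem 4.** *Let $\epsilon\le\epsilon_d$. Let $\mathcal C:\mathbb R^d\to[0,\infty)$ be convex and invariant under permutations and sign changes of the coordinates. Among all product distributions satisfying (1), the Laplace mechanism minimizes $\mathbb E\,\mathcal C(X_1,\dots,X_d)$.*

*Proof.* See Appendix C. ∎

### B. Arbitrary Privacy Levels

For $\eta\ge0$ and $\lambda,r>0$, define the *one-step Laplace density*
$$g_{\eta,\lambda,r}(x)\propto\begin{cases}e^{-\lambda|x|},&|x|\le r,\\ e^{-\eta-\lambda|x|},&|x|>r.\end{cases}$$
Its modulus is at most $\eta+\lambda t$, so it belongs to $\mathcal{SP}_d$ when $d\eta+\lambda\Delta\le\epsilon$. For $n\ge1$, put
$$W_n=\inf\{V(g_{\eta,\lambda,r}):\ n\eta+\lambda\Delta=\epsilon\}.$$

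**Theorem 5.** *For every $\epsilon>0$ and every cost function,*
$$W_{d-1}\le V_d^*\le W_d\le e^{\epsilon/(d(d-1))}\,W_{d-1}.$$

*Proof.* Every admissible modulus lies below a line $\eta+\lambda t$ with $(d-1)\eta+\lambda\Delta=\epsilon$. Under such a bound, a one-step density is optimal. See Appendix D for the complete proof. ∎

In particular, one step suffices for optimality up to a factor $1+o(1)$ whenever $\epsilon=o(d^2)$, uniformly over cost functions.

## IV. Applications

Let $\mathcal L(x)=|x|^p$ with $p>0$, so that $V_{Lap}=\Gamma(p+1)(\Delta/\epsilon)^p$. Define
$$z_p=\Gamma(p+1)^{1/p},\qquad \kappa_p=\frac{\Gamma(p+1)}{\int_{z_p}^\infty y^{p-1}e^{-y}\,\mathrm dy},$$
$$H(z)=\ln\int_1^\infty s^{p-1}e^{-zs}\,\mathrm ds-\ln\int_0^1s^{p-1}(1-e^{-zs})\,\mathrm ds.$$
The denominator of $\kappa_p$ is less than $\Gamma(p)$, so $\kappa_p>p$. For amplitude and power,
$$\kappa_1=e,\qquad\kappa_2=2(\sqrt2-1)e^{\sqrt2}=3.407\ldots$$

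**Theorem 6.** *If $\epsilon\le\kappa_pn$, then $W_n=V_{Lap}$. Otherwise $H(z)-zH'(z)=\epsilon/n$ has a unique root $z\in(0,z_p)$, and*
$$W_n=\left(\frac{\Delta}{n|H'(z)|}\right)^p<V_{Lap},$$
*attained at $\eta=H(z)$, $\lambda=(\epsilon-n\eta)/\Delta$, $r=z/\lambda$.*

*Consequently, the Laplace distribution minimizes $\mathbb E|X|^p$ over $\mathcal{SP}_d$ if $\epsilon\le\kappa_p(d-1)$, and does not if $\epsilon>\kappa_pd$.*

*Proof.* See Appendix E. ∎

Next we compare with independent staircases. Let $V_{stair}$ be the cost of the best scalar staircase with budget $\epsilon/d$ and sensitivity $\Delta$.

**Corollary 7.** *For $p\in\{1,2\}$, with absolute implied constants,*
$$V_d^*=\Theta(d^{-p}V_{stair})=\begin{cases}\Theta\big((\Delta/\epsilon)^p\big),&\epsilon\le d,\\[2pt] \Theta\big((\Delta/d)^p\,e^{-\frac{p\epsilon}{(p+1)d}}\big),&\epsilon\ge d.\end{cases}$$

*Proof.* See Appendix E. ∎

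## V. Extension to the Discrete Setting

Now let the query and the noise be integer-valued, and let $\Delta$ be a positive integer. Constraint (1) is imposed only for $s\in\mathbb Z^d$. Put $\beta=e^{-\epsilon/\Delta}$. The geometric distribution $\frac{1-\beta}{1+\beta}\beta^{|j|}$, used in each component, satisfies this constraint.

**Theorem 8.** *Let $\epsilon\le\epsilon_d$, and let $X\sim\mathcal P$, where $\mathcal P^{\otimes d}$ satisfies the discrete constraint. Then*
$$\Pr[|X|\ge k]\ge\frac{2\beta^k}{1+\beta}\quad\text{for all integers }k\ge1.$$
*The geometric distribution attains equality, and so is optimal for every cost function.*

*Proof.* See Appendix F. ∎

## VI. Conclusion

For a scalar query, Laplace noise is optimal only in the limit $\epsilon\to0$. For i.i.d. noise on two or more components, it is optimal for all costs precisely when $\epsilon\le d(1-e^{-\epsilon})$. Beyond that range, a single added step is nearly optimal as long as $\epsilon$ is small compared with $d^2$.

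For an individual moment cost, we have located the transition only between $\kappa_p(d-1)$ and $\kappa_pd$. Its exact position, and the exact optimizer above it, remain open.

## Appendix A. Proof of Lemma 2

Let $Q_N=\frac1{2N}\int_{-N}^N\mathcal P_u\,\mathrm du$. Averaging $\mathcal P_u(S)\le e^{\omega(|s|)}\mathcal P_{u-s}(S+s)$ over $u$ gives
$$Q_N(S)\le e^{\omega(|s|)}\big(Q_N(S+s)+|s|/N\big).$$
Pass to a subsequence that converges vaguely to a measure $Q$ of mass $\theta\le1$.

For fixed $s$, we obtain $Q(S)\le e^{\omega(|s|)}Q(S+s)$ for bounded intervals whose endpoints avoid a countable set, and hence for all Borel sets. One atom of $Q$ would now force uncountably many, so $Q$ has none. Thus $Q_N(I)\to Q(I)$ for every bounded interval $I$.

For $c<\sup\mathcal L$, the set $\{\mathcal L\le c\}$ is a bounded interval, possibly empty. Since $V(Q_N)\le V$, Fatou's lemma gives
$$V\ge\int_0^{\sup\mathcal L}\big(1-Q\{\mathcal L\le c\}\big)\,\mathrm dc.$$
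As $V<\sup\mathcal L$, we have $\theta>0$. Put $\mathcal P=Q/\theta$. Then $\omega_{\mathcal P}\le\omega$, and $\mathcal P\ge Q$ shows that the last integral is at least $V(\mathcal P)$. ∎

## Appendix B. An Inequality for Admissible Moduli

In Appendices B–E we rescale so that $\Delta=1$.

**Lemma 9.** *Let $\omega$ be admissible and put $\phi(t)=\omega(t)-\epsilon t$. If $T$ is exponential with rate at most $\epsilon_d$, then $\mathbb E\phi(T)\le0$.*

The function $\phi$ is Borel and subadditive. It satisfies $|\phi(t)|\le\epsilon(t+1)$, so all expectations and sums below converge absolutely. By (2),
$$\sum_{i=1}^d\phi(t_i)\le0\quad\text{if }t_i\ge0\text{ and }\sum_{i=1}^dt_i=1.\tag{4}$$

We use the following published result.

**Joint mixability theorem** (Wang and Wang [11]). *Let $F_1,\dots,F_n$ have nonincreasing densities on their supports $[0,l_1],\dots,[0,l_n]$, and let $m$ be the sum of their means. If*
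$$\max_i l_i\le m\le\sum_i l_i-\max_i l_i,$$
*then there are random variables $Y_i\sim F_i$ with $\sum_iY_i=m$ almost surely.*

Each such mean is at most $l_i/2$. So the hypothesis holds when $m=1$ and all $l_i\le1$. We need only this case:

**(JM)** *Finitely many nonincreasing densities on $[0,1]$ whose means sum to $1$ can be coupled to have sum $1$.*

### A. Outline of Proof

We cut $T$ into pieces of length at most one. We then regroup the pieces, in distribution, into $d$-tuples of total length one.

- Step 1 reduces to rate $\epsilon_d$.
- Step 2 describes the cutting in terms of densities $\rho_m$.
- Step 3 chooses $\rho_m$ for $m\ge3$.
- Steps 4 and 5 choose $\rho_2$ and regroup, for $d\ge3$ and $d=2$ respectively.

### B. Step 1

Put $a=\epsilon_d$ and $b=e^{-a}$, so that $a=d(1-b)$. Let $T$ and $T'$ be exponential with rates $a$ and $a'<a$. Let $B$ be Bernoulli with $\Pr[B=0]=a'/a$, and take all three independent. Then $T+BT'$ has the law of $T'$, since its Laplace transform is
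$$\frac a{a+s}\left(\frac{a'}a+\Big(1-\frac{a'}a\Big)\frac{a'}{a'+s}\right)=\frac{a'}{a'+s}.$$
Subadditivity and $\phi(0)=0$ give $\mathbb E\phi(T')\le\mathbb E\phi(T)+(1-a'/a)\mathbb E\phi(T')$. It therefore suffices to prove $\mathbb E\phi(T)\le0$.

### C. Step 2

Write $T=M-1+U$ with $M=\lfloor T\rfloor+1$. Then $M$ and $U$ are independent, $\Pr[M=m]=(1-b)b^{m-1}$, and $U$ has the decreasing density $de^{-au}$ on $[0,1]$. The variable $1-U$ has density and mean
$$\rho_1(y)=de^{-a(1-y)},\qquad\mu=\mathbb EM-\mathbb ET=\frac1{1-b}-\frac1a=\frac{d-1}a.$$
In particular, $1-1/d<\mu<1$.

Suppose that for each $m\ge2$ we have a nonincreasing density $\rho_m$ on $[0,1]$ with mean $\mu/m$. By (JM), we can couple $U$ with $Y_1,\dots,Y_m\sim\rho_m$ so that $U+\sum_jY_j=1$. Then $m-1+U=\sum_j(1-Y_j)$, and subadditivity gives
$$\mathbb E\phi(m-1+U)\le m\int_0^1\phi(1-y)\rho_m(y)\,\mathrm dy.$$
For $m=1$ this is an equality. Averaging over $M$,
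$$\mathbb E\phi(T)\le(1-b)\int_0^1\phi(1-y)\nu(y)\,\mathrm dy,\qquad \nu=\sum_{m\ge1}mb^{m-1}\rho_m.\tag{5}$$
The mass and first moment of $\nu$ are
$$\int_0^1\nu=\frac1{(1-b)^2},\qquad\int_0^1y\,\nu(y)\,\mathrm dy=\frac\mu{1-b}=\frac{d-1}{d}\cdot\frac1{(1-b)^2}.\tag{6}$$
It remains to choose the $\rho_m$ so that the integral in (5) is nonpositive.

### D. Step 3

Evaluating $d(1-e^{-x})-x$ shows that $1.59<\epsilon_2<1.6$ and $\epsilon_3>2.8$. Hence $b=1-a/2\in(0.2,0.205)$ for $d=2$, and $b<1/16$ for $d\ge3$.

For $m\ge3$, let $c_m=3\mu/m<1$ and take the triangular density
$$\rho_m(y)=2c_m^{-2}(c_m-y)_+.$$
It is nonincreasing and has mean $\mu/m$. The function $\psi=\sum_{m\ge3}mb^{m-1}\rho_m$ is nonincreasing and Lipschitz with constant at most
$$K=\frac2{9\mu^2}\sum_{m\ge3}m^3b^{m-1}\le\frac{6b^2}{\mu^2(1-2.4b)}.\tag{7}$$
Here we used $(m+1)^3/m^3<2.4$ for $m\ge3$.

### E. Step 4

Let $d\ge3$, so that $\mu>2/3$. Set
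$$\rho_2(y)=1+6(1-\mu)\left(\tfrac12-y\right).$$
Since $0<6(1-\mu)<2$, this is a nonincreasing density on $[0,1]$. Its mean is $\frac12-\frac{1-\mu}2=\frac\mu2$.

By (7), $K\le13.5\,b^2/0.85<b$. Also $\rho_1'\ge adb>8b$ and $2b\rho_2'>-4b$. Hence $\nu=\rho_1+2b\rho_2+\psi$ is increasing.

Let $Z$ have density proportional to $\nu(1-z)$ on $[0,1]$. This density is decreasing, and $\mathbb EZ=1/d$ by (6). By (JM), $d$ copies of $Z$ can be coupled to have sum $1$. Then (4) gives $\mathbb E\phi(Z)\le0$, so the integral in (5) is nonpositive.

### F. Step 5

Let $d=2$, so that $\mu=1/a$. We choose $\rho_2$ to make $\nu$ symmetric about $1/2$. By (7),
$$K\le\frac{6(0.205)^2(1.6)^2}{0.508}<1.3,$$
while
$$\rho_1'(y)+\rho_1'(1-y)\ge4a\sqrt b>2.8>2K.$$
Put $\xi=\rho_1+\psi$ and $D(y)=\xi(1-y)-\xi(y)$. These bounds show that $D$ is decreasing, and $D(1/2)=0$. Since $\psi$ is nonincreasing,
$$\int_0^1D_+\le\int_0^{1/2}\big(\rho_1(1-y)-\rho_1(y)\big)\,\mathrm dy=\frac{1-\sqrt b}{1+\sqrt b}=\tanh\frac a4<0.4<2b.$$
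Thus $c=2b-\int_0^1D_+$ is positive, and $\rho_2=(c+D_+)/(2b)$ is a nonincreasing density. With this choice,
$$\nu(y)=c+\max\{\xi(y),\xi(1-y)\}=\nu(1-y).$$

We must check the mean of $\rho_2$. By symmetry,
$$\int_0^1y\,\nu(y)\,\mathrm dy=\frac1{2(1-b)^2}=\sum_{m\ge1}b^{m-1}\mu.$$
Each term $mb^{m-1}\rho_m$ with $m\ne2$ contributes $b^{m-1}\mu$ to this integral. So the term with $m=2$ contributes $b\mu$, and $\rho_2$ has mean $\mu/2$.

Therefore (5) applies. By symmetry and (4), its integral equals
$$\tfrac12\int_0^1\big(\phi(y)+\phi(1-y)\big)\nu(y)\,\mathrm dy\le0.$$
This proves Lemma 9. ∎

## Appendix C. Proof of Theorem 3 and Theorem 4

**Lemma 10.** *Let $X\sim\mathcal P$ have finite modulus $\omega$, and put $\sigma=\int_0^\infty e^{-\omega(t)}\,\mathrm dt$. Then $0<\sigma<\infty$, and $\mathcal P$ gives positive mass to every nonempty open interval. Moreover, $\mathcal P$ has a density $f$ with*
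$$\sigma f(x)\le\min\{\Pr[X\ge x],\Pr[X\le x]\}\quad\text{a.e.},\tag{8}$$
*and $\Pr[|X|>r]\ge e^{-r/\sigma}$ for all $r\ge0$.*

*Proof.* Translates of a null set are null, so no nonempty open interval is null. Clearly $\sigma>0$. For every Borel set $S$, Tonelli's theorem gives
$$\sigma\mathcal P(S)\le\int_0^\infty\mathcal P(S+t)\,\mathrm dt=\int_S\Pr[X\ge x]\,\mathrm dx.$$
Taking $S$ to be a bounded interval shows that $\sigma<\infty$. This inequality and its reflection give absolute continuity and (8).

Finally, $G(r)=\Pr[|X|>r]$ is absolutely continuous, with $G(0)=1$ and $-G'(r)=f(r)+f(-r)\le G(r)/\sigma$ a.e. So $e^{r/\sigma}G(r)$ is nondecreasing. ∎

*Proof of Theorem 3, part 1.* Let $\omega=\omega_{\mathcal P}$, and let $T$ be exponential with rate $\epsilon$. By Jensen's inequality,
$$\ln(\epsilon\sigma)=\ln\mathbb E\,e^{-(\omega(T)-\epsilon T)}\ge-\mathbb E[\omega(T)-\epsilon T].\tag{9}$$
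Lemma 9 gives $\sigma\ge1/\epsilon$, and Lemma 10 gives (3). Thus $|X|$ stochastically dominates the magnitude of Laplace noise, and $V(\mathcal P)\ge V_{Lap}$.

Suppose (3) is an equality for all $r$. Then (8) forces $f(r)=\epsilon\Pr[X\ge r]$ and $f(-r)=\epsilon\Pr[X\le-r]$ for a.e. $r>0$. With $\pi=\Pr[X>0]$, this means
$$f(r)=\pi\epsilon e^{-\epsilon r},\qquad f(-r)=(1-\pi)\epsilon e^{-\epsilon r}.$$
Letting $x\to0$ from each side in (8) gives $\pi\le1-\pi$ and $1-\pi\le\pi$. So $\mathcal P$ is Laplace. ∎

*Proof of Theorem 3, part 2.* For $0\le\eta<\epsilon/d$, put $\lambda=\epsilon-d\eta$ and
$$J(\eta)=\int_0^\infty e^{-\lambda t-\eta\lceil t\rceil}\,\mathrm dt.$$
Then $J(0)=1/\epsilon$. Since $\epsilon>d(1-e^{-\epsilon})$,
$$J'(0)=\frac d{\epsilon^2}-\frac1{\epsilon(1-e^{-\epsilon})}<0.$$
Fix $\eta$ with $J(\eta)<1/\epsilon$. For $0<\gamma<1$, let $X_\gamma$ have density proportional to $\exp(-\lambda|x|-\eta\lceil|x|-\gamma\rceil)$. Its modulus is at most $\eta+\lambda t$ for $t\le1$, so its law lies in $\mathcal{SP}_d$. By dominated convergence,
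$$\lim_{\gamma\to0}\frac{\Pr[|X_\gamma|\le\gamma]}\gamma=\frac1{J(\eta)}>\epsilon.$$
Hence (3) fails at $r=\gamma$ for small $\gamma$.

Now suppose that the law of $X$ is optimal for all costs, and let $Z$ be Laplace. The costs $\mathbf 1\{|x|>r\}$ show that $|X|$ is stochastically no larger than $|Z|$. By the example above, their laws differ. So $\mathbb E|X|^p<\mathbb E|Z|^p$ for every $p>0$.

For $p\ge\epsilon$ we have $\epsilon\le\kappa_p(d-1)$. This contradicts Theorem 6, whose proof does not use Theorem 3. ∎

*Proof of Theorem 4.* Let $\omega_i$ and $\sigma_i$ correspond to $\mathcal P_i$, and put $\alpha_i=\ln(\epsilon\sigma_i)$. Averaging (2) over cyclic shifts of $(t_1,\dots,t_d)$ shows that $\frac1d\sum_i\omega_i$ is admissible. By (9) and Lemma 9, $\bar\alpha=\frac1d\sum_i\alpha_i\ge0$.

Let $Z_1,\dots,Z_d$ be i.i.d. Laplace. By Lemma 10, $|X_i|$ stochastically dominates $e^{\alpha_i}|Z_i|$. Being convex and sign-invariant, $\mathcal C$ is nondecreasing in each $|x_i|$. By independence,
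$$\mathbb E\,\mathcal C(X_1,\dots,X_d)\ge F(\alpha):=\mathbb E\,\mathcal C(e^{\alpha_1}|Z_1|,\dots,e^{\alpha_d}|Z_d|).$$
The function $F$, with values in $[0,\infty]$, is convex, symmetric and nondecreasing. Therefore $F(\alpha)\ge F(\bar\alpha,\dots,\bar\alpha)\ge F(0)$, which is the cost of the Laplace mechanism. ∎

## Appendix D. Proof of Theorem 5

### A. Step 1

**Lemma 11.** *If $\omega$ is admissible, there are $\eta,\lambda\ge0$ with $(d-1)\eta+\lambda=\epsilon$ and $\omega(t)\le\eta+\lambda t$ for all $t\ge0$.*

*Proof.* Put $n=d-1$ and fix $R>1$. Consider the continuous functions
$$A(\lambda)=\sup_{0\le t\le1/n}(\omega(t)-\lambda t),\qquad B(\lambda)=\sup_{1/n\le t\le R}(\omega(t)-\lambda t).$$
We have $A(0)\le B(0)$ and $A\ge0$, while $B(\lambda)\to-\infty$ as $\lambda\to\infty$. So for some $\lambda\ge0$ they have a common value $\eta\ge0$. Then $\omega(t)\le\eta+\lambda t$ on $[0,R]$.

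Given $\delta>0$, choose $u\le1/n\le v\le R$ at which this bound is tight to within $\delta$. By subadditivity, every $x\in[0,v]$ satisfies
$$\omega(x)\ge\omega(v)-\omega(v-x)\ge\lambda x-\delta.$$
Let $j$ be the largest integer in $\{0,\dots,n\}$ with $jv+(n-j)u\le1$, and let $x=1-jv-(n-j)u$. If $j=n$ then $x=0$, and otherwise $x<v-u$. In both cases $x\in[0,v]$. Applying (2) to these $n+1=d$ lengths gives
$$\epsilon\ge j\,\omega(v)+(n-j)\,\omega(u)+\omega(x)\ge n\eta+\lambda-d\delta.$$
Since $\delta$ is arbitrary, $n\eta+\lambda\le\epsilon$.

The pairs $(\eta,\lambda)$ obtained for different $R$ lie in a compact set. Take a limit point as $R\to\infty$, and then increase $\lambda$ until $n\eta+\lambda=\epsilon$. ∎

### B. Step 2

**Lemma 12.** *Let $\eta,\lambda\ge0$, and suppose $\omega_{\mathcal P}(t)\le\eta+\lambda t$ for all $t\ge0$. Then $\lambda>0$, and $V(g_{\eta,\lambda,r})\le V(\mathcal P)$ for some $r>0$.*

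*Proof.* By Lemma 10, $\mathcal P$ has a density $f$, and $\sigma<\infty$ forces $\lambda>0$. We may assume that $V=V(\mathcal P)$ is finite and that $\mathcal L$ is not constant on $(0,\infty)$.

Every open interval has positive mass, so $\mathcal L$ takes values on both sides of $V$ on $(0,\infty)$. Hence there is $r\in(0,\infty)$ with $\mathcal L\le V$ on $(0,r)$ and $\mathcal L\ge V$ on $(r,\infty)$.

Let $w(x)=e^{\lambda x}(f(x)+f(-x))$. The modulus bound and Fubini's theorem give $w(x)\le e^\eta w(y)$ for almost all pairs $0<x<y$. Let $C$ be the essential supremum of $w$ on $(0,r)$. Then $0<C<\infty$, and $w\ge Ce^{-\eta}$ a.e. on $(r,\infty)$. Using the sign of $\mathcal L-V$ on each side of $r$,
$$0=\int_0^\infty(\mathcal L(x)-V)\,w(x)e^{-\lambda x}\,\mathrm dx\ge C\int_0^\infty(\mathcal L(x)-V)\,e^{-\lambda x-\eta\mathbf 1\{x>r\}}\,\mathrm dx.$$
This says that $V(g_{\eta,\lambda,r})\le V$. ∎

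### C. Step 3

Lemmas 11 and 12 give $W_{d-1}\le V_d^*$. The densities defining $W_d$ lie in $\mathcal{SP}_d$, so $V_d^*\le W_d$.

For the last inequality, suppose $(d-1)\eta+\lambda=\epsilon$. Put $\eta'=(d-1)\eta/d$, so that $d\eta'+\lambda=\epsilon$. Replacing $\eta$ by $\eta'$ multiplies the unnormalized density pointwise by a factor between $1$ and $e^{\eta/d}$. Hence $g_{\eta',\lambda,r}\le e^{\eta/d}g_{\eta,\lambda,r}$. Since $\mathcal L\ge0$ and $\eta\le\epsilon/(d-1)$, we get $W_d\le e^{\epsilon/(d(d-1))}W_{d-1}$. ∎

## Appendix E. Proof of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Integration by parts and a change of variable give
$$A(z):=\int_0^z(z^p-x^p)e^{-x}\,\mathrm dx=pz^p\int_0^1s^{p-1}(1-e^{-zs})\,\mathrm ds,$$
$$B(z):=\int_z^\infty(x^p-z^p)e^{-x}\,\mathrm dx=pz^p\int_1^\infty s^{p-1}e^{-zs}\,\mathrm ds.$$
Thus $H=\ln(B/A)$. In the definition of $H$, the first integral is decreasing and strictly log-convex in $z$. The second is positive, increasing and concave. So $H$ is strictly decreasing and strictly convex, and $H(0+)=\infty$.

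Since $A(z)-B(z)=z^p-\Gamma(p+1)$, we have
$$H(z_p)=0,\qquad-z_pH'(z_p)=\frac{pz_p^p}{B(z_p)}=\kappa_p.$$

Given $\eta\ge0$, let $z\in(0,z_p]$ satisfy $H(z)=\eta$. The integral
$$\int_0^\infty(x^p-z^p)\,e^{-x-\eta\mathbf 1\{x>r\}}\,\mathrm dx$$
vanishes at $r=z$, and this choice of $r$ minimizes the integrand pointwise. After rescaling,
$$\min_{r>0}V(g_{\eta,\lambda,r})=(z/\lambda)^p,\quad\text{attained at }r=z/\lambda.\tag{10}$$
It follows that $W_n^{-1/p}$ is the supremum over $(0,z_p]$ of
$$\Phi(z)=\frac{\epsilon-nH(z)}z.$$
The condition $\lambda>0$ can be ignored here because $\Phi(z_p)>0$. Now
$$z^2\Phi'(z)=n\big(H(z)-zH'(z)\big)-\epsilon,$$
and $H-zH'$ decreases strictly from $\infty$ to $\kappa_p$ on $(0,z_p]$.

If $\epsilon\le\kappa_pn$, the maximum is at $z_p$, which corresponds to $\eta=0$. Otherwise the unique maximum is at the stated root $z<z_p$, where $\Phi(z)=-nH'(z)$. The final assertion follows from Theorem 5. ∎

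*Proof of Corollary 7.* Put $\alpha=\epsilon/d$. By [2], the minimum costs of $\alpha$-differentially private scalar noise at sensitivity one are attained by staircases. For $p=1$ and $p=2$ they equal
$$\frac{e^{\alpha/2}}{e^\alpha-1}\qquad\text{and}\qquad\frac{2^{-2/3}e^{-2\alpha/3}(1+e^{-\alpha})^{2/3}+e^{-\alpha}}{(1-e^{-\alpha})^2}.$$
So $V_{stair}$ is $\Theta(\alpha^{-p})$ for $\alpha\le1$, and $\Theta(e^{-p\alpha/(p+1)})$ for $\alpha\ge1$.

For the lower bound, take every $t_i=1/d$ in (2). This shows that each $\mathcal P\in\mathcal{SP}_d$ is $\alpha$-differentially private at sensitivity $1/d$. Hence $V_d^*\ge d^{-p}V_{stair}$.

For $\alpha\le1$, Laplace noise matches this bound up to a constant. For $\alpha\ge1$, use (10) with $\lambda=d$ and $\eta=\alpha-1$. Since $H(z)=-(p+1)\ln z+O(1)$ on $(0,z_p]$, the resulting cost is $O(d^{-p}e^{-p\alpha/(p+1)})$. ∎

## Appendix F. Proof of Theorem 8

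Define $\omega(k)$ for integers $k\ge0$ as in Definition 1, using integer shifts. It is nondecreasing and subadditive. By the proof of Lemma 1, it satisfies (2) for integer $t_i$.

Let $U$ be uniform on $[0,1)$, and put $\tilde\omega(t)=\mathbb E\,\omega(\lfloor U+t\rfloor)$. For every $x$, the increment $\lfloor U+x+t\rfloor-\lfloor U+x\rfloor$ has the law of $\lfloor U+t\rfloor$. This shows that $\tilde\omega$ is subadditive. If $\sum_it_i\le\Delta$, the consecutive increments over lengths $t_1,\dots,t_d$ sum to at most $\Delta$. So $\tilde\omega$ is admissible.

Let $T$ be an independent exponential variable with rate $\epsilon/\Delta$, and put $N=\lfloor U+T\rfloor$. Then $\mathbb EN=\mathbb ET$. After rescaling, Lemma 9 gives $\mathbb E[\omega(N)-\epsilon N/\Delta]\le0$.

For $k\ge1$, $\Pr[N=k]$ is a fixed positive multiple of $\beta^k$, and the value $k=0$ contributes nothing. Hence
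$$\sum_{k\ge0}(1-\beta)\beta^k\big(\omega(k)-\epsilon k/\Delta\big)\le0.$$
Jensen's inequality gives $\sum_{k\ge0}e^{-\omega(k)}\ge1/(1-\beta)$. Summing $\mathcal P(j\pm k)\ge e^{-\omega(k)}\mathcal P(j)$ over $k\ge0$, we obtain
$$\mathcal P(j)\le(1-\beta)\Pr[X\ge j],\qquad\mathcal P(j)\le(1-\beta)\Pr[X\le j].$$
Adding the two bounds at $j=0$ gives $2\mathcal P(0)\le(1-\beta)(1+\mathcal P(0))$. Equivalently, $\Pr[|X|\ge1]\ge2\beta/(1+\beta)$.

For $k\ge1$, the first bound at $j=k$ and the second at $j=-k$ give $\Pr[|X|\ge k+1]\ge\beta\Pr[|X|\ge k]$. Induction completes the proof. ∎
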